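# The Price of Sparse, Unweighted, and Low-Risk Inner Scalings

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose an unknown subset of the rows of a matrix has a Gram matrix with condition number at most $\kappa$. Jambulapati, Li, Musco, Sidford, and Tian gave a fast algorithm that finds row weights with condition number $O(\kappa)$. We study how much more a polynomial-time algorithm can guarantee about these weights. Our lower bounds are worst-case NP-hardness results, and hold for every sufficiently large constant $\kappa$.

First, we locate the threshold for preserving sparsity. If the hidden rows have $s$ nonzero entries, one can find weights with condition number $2\kappa$ that keep $O(\kappa s)$ nonzero entries. For a universal $c>0$, it is NP-hard to keep only $c\kappa s$ entries and attain *any* prescribed constant condition number. Second, if the output must itself be a subset of rows, the best condition number that can be guaranteed in polynomial time is $\Theta(\kappa^2)$, unless $\mathrm{P}=\mathrm{NP}$.

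Finally, we consider minimizing the exact risk of weighted least squares, under homoskedastic noise, over all weights with condition number at most $\kappa$. Allowing a factor of two in the condition number, this risk can be approximated within $2\kappa$, and is NP-hard to approximate within $\kappa^{1-\epsilon}$ for any fixed $\epsilon>0$.

## 1 Introduction

Let $Ax=b$ be a consistent linear system, where $A$ is an $n\times d$ matrix of rank $d$. Reweighting the equations by a nonnegative diagonal matrix $W$ does not change the solution, provided the surviving rows still span. It can greatly change the speed of an iterative solver. For example, the standard iteration bound for the conjugate gradient method scales as the square root of the condition number of $A^\top WA$.

Jambulapati, Li, Musco, Sidford, and Tian [JLM+21] call the problem of minimizing this condition number *inner scaling*. They approximate the optimum $\kappa^\star$ within a factor of two in time $\widetilde O(\mathrm{nnz}(A)\cdot(\kappa^\star)^{1.5})$. Their main application is a semi-random model, where a well-conditioned set of rows is hidden among rows added by an adversary. Inner scaling recovers the conditioning of the hidden rows without identifying them. In this paper we ask which stronger guarantees are possible, even with arbitrary polynomial time.

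### 1.1 Problem statement

Let $a_1,\dots,a_n$ be the rows of $A$. For $w\in\mathbb R^n_{\ge0}$, write

$$M_w:=\sum_{i} w_ia_ia_i^\top,\qquad \kappa(w):=\frac{\lambda_{\max}(M_w)}{\lambda_{\min}(M_w)},\qquad \mathrm{nnz}(w):=\sum_{i:\,w_i>0}\mathrm{nnz}(a_i).$$

We set $\kappa(w)=\infty$ when $M_w$ is singular, and identify a subset of rows with its indicator vector. A subset $G$ is *$(\kappa,s)$-planted* if $\kappa(G)\le\kappa$ and $\mathrm{nnz}(G)\le s$. As in the model of [JLM+21], no distribution is assumed on $G$. We consider three refinements of inner scaling, all suggested by Section 7 of that paper.

**Sparse scaling.** After reweighting, an iteration may cost $\mathrm{nnz}(A)$, whereas an iteration on the planted rows costs $s$. Can one find $w$ with both $\kappa(w)$ and $\mathrm{nnz}(w)$ comparable to their planted values?

**Unweighted scaling.** The planted solution only deletes rows. Can an algorithm do the same? More generally, let $\mathrm{range}(w)$ be the ratio of the largest weight to the smallest nonzero weight. How small can $\kappa(w)$ be made when $\mathrm{range}(w)\le B$?

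**Low-risk scaling.** Suppose $b=Ax_{\rm true}+\xi$ with $\xi\sim\mathcal N(0,I)$. The weighted least squares estimate $x_w$ has risk

$$R(w):=\mathbb E\|x_w-x_{\rm true}\|^2=\sum_i w_i^2\,\|M_w^{-1}a_i\|^2. \tag{1}$$

The methods of [JLM+21] control an upper bound on $R(w)$, and that paper leaves open the simultaneous treatment of conditioning and exact risk. We formalize this as minimizing $R(w)$ subject to $\kappa(w)\le\kappa$.

### 1.2 Our contributions

Each refinement costs essentially one factor of $\kappa$. Below, $c$ and $C$ are universal positive constants. Our main result is an all-or-nothing threshold for sparsity.

**Theorem 1** (informal, see Theorems 4 and 6). *Suppose $A$ has a $(\kappa,s)$-planted subset. In polynomial time one can find $w$ with $\mathrm{nnz}(w)\le C\kappa s$ and $\kappa(w)\le2\kappa$. For every sufficiently large constant $\kappa$ and every constant $K\ge\kappa$, it is NP-hard to find $w$ with $\mathrm{nnz}(w)\le c\kappa s$ and $\kappa(w)\le K$.*

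Below the threshold, therefore, no guarantee of the form $\kappa(w)\le f(\kappa)$ is possible for any function $f$, unless $\mathrm{P}=\mathrm{NP}$.

One consequence concerns the standard cost bound $\mathrm{nnz}(w)\sqrt{\kappa(w)}$ for each solve after reweighting. The planted rows achieve $s\sqrt\kappa$. Unless $\mathrm{P}=\mathrm{NP}$, the best bound that polynomial-time reweighting can guarantee is $\Theta(s\kappa^{1.5})$ (Corollary 1). This is a statement about the weights produced. It is not a lower bound on the time to solve one system by other means.

Our second result determines the cost of restricting the weights.

**Theorem 2** (informal, see Theorems 4 and 5). *Suppose some subset $G$ has $\kappa(G)\le\kappa$, and let $1\le B\le\kappa$. In polynomial time one can find $w$ with $\mathrm{range}(w)\le B$ and $\kappa(w)\le C\kappa^2/B$. For every sufficiently large constant $\kappa$, attaining $\kappa(w)\le c\kappa^2/B$ with this range is NP-hard, even when all squared row norms lie in $[1,3]$.*

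Taking $B=1$ shows that selecting rows, in place of reweighting them, squares the condition number that can be guaranteed. In particular, the best-conditioned spanning subset has no constant-factor approximation unless $\mathrm{P}=\mathrm{NP}$.

Our third result determines the exponent for approximating risk.

**Theorem 3** (informal, see Proposition 1 and Theorem 7). *Suppose some weights have condition number at most $\kappa$ and risk at most $r$. In polynomial time one can find $w$ with $\kappa(w)\le2\kappa$ and $R(w)\le2\kappa r$. For every $\epsilon>0$ and every sufficiently large constant $\kappa$, it is NP-hard to find $w$ with $\kappa(w)\le2\kappa$ and $R(w)\le\kappa^{1-\epsilon}r$.*

The benchmark in Theorem 3 is the best *reweighting*. Competing only with subsets is a convex problem (Section 5.1). The hard instances for Theorem 3 have rows whose norms differ by a polynomial factor.

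### 1.3 Our techniques

Theorems 1 and 2 use a gadget built from Label Cover, following the cancellation pattern of Arora, Babai, Stern, and Sweedyk [ABSS97]. If the instance is satisfiable, one label row per vertex suffices to cover a target direction $g$ with strength about $1/\kappa$. If the instance has small value and we keep $t$ label rows per vertex on average, then $g$ can be hidden from these rows by a correction of squared length $O(t/\kappa)$. Theorem 2 follows by weakly covering the correction coordinates.

For Theorem 1, we cover the correction coordinates by further gadgets, hoping that the factors $t/\kappa$ multiply. Direct recursion fails. A correction may be concentrated on few coordinates, and a reweighting can spend its entire budget on their gadgets. We therefore mix all corrections at each level using four-wise independent signs, and start from a random combination of many targets. The resulting test vector has nearly equal variance on the coordinates of each level, *whatever rows are kept*. Only the average budget per level then matters, and the test vector decays exponentially with the depth.

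Theorem 3 needs a different reduction. We arrange for diagonal entries of $M_w$ to act as probabilities of labels, so that the risk is bounded below by a multiple of the reciprocal of the game's value. The condition number is linear in the alphabet size. The alphabet–soundness tradeoff of Minzer and Zheng [MZ24] then gives the optimal exponent.

### 1.4 Related work

Inner scaling was studied as a convex problem for frames by Casazza and Chen [CC15]. The algorithms of [JLM+21] were later incorporated into [JLM+23]. We know of no earlier superconstant hardness for any of our three refinements.

**Subset selection.** Çivril and Magdon-Ismail [CM09] and Ipsen and Saibaba [IS25] prove NP-hardness, and rule out approximation schemes, for choosing a prescribed number of linearly independent vectors with minimum condition number. Our subsets must span but may have any size. Spielman and Zhang [SZ22] prove hardness for Weaver's discrepancy problem, which concerns splitting an isotropic system into balanced halves.

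**Spectral rounding.** If all rows have the same number of nonzero entries, the sparsifiers of [BSS12] solve sparse scaling with constant losses. Unequal row densities are thus necessary in Theorem 1. Our upper bounds for Theorems 1 and 2 combine known tools: Kadison–Singer rounding [MSS15, KLS20] in the algorithmic form of [EJ26], bit-by-bit rounding [LSV86], and an extra coordinate to track cost (cf. [LZ20]).

**Sparse regression.** Lin, Mirrokni, and Woodruff [LMW26] show, under a form of the Small-Set Expansion Hypothesis, that sparse least squares requires a sparsity blow-up almost linear in the restricted condition number. That problem asks to fit one vector. Ours asks to cover every direction, and our lower bound permits an arbitrary constant loss in conditioning.

## 2 Preliminaries

**General notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb 1_\omega$ for a standard basis vector. All inputs are rational. Our semidefinite programs have explicitly bounded variables and are used with constant slack, so they can be solved accurately enough in polynomial time. We state hardness results as gap problems. The search versions follow because the quality of a proposed $w$ can be evaluated efficiently.

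**Games.** A *game* (Label Cover instance) consists of a bipartite multigraph $(U\cup V,E)$, an alphabet $[q]$, and maps $\pi_e:[q]\to[q]$ for $e\in E$. A labeling $\ell:U\cup V\to[q]$ satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. The *value* is the largest fraction of edges satisfied by a labeling. We write $N:=|U|+|V|$.

**Technical facts.** We use the following results. Appendix A gives the normalization in Fact 1 and a proof of Fact 4.

**Fact 1** ([AS98, ALM+98, Raz98, Fei98]). *For every $\eta>0$ there is $q$ such that it is NP-hard to distinguish games on $[q]$ of value $1$ from those of value at most $\eta$. One may assume that the graph is $D$-regular and that $D$ and $N$ are perfect squares.*

**Fact 2** ([MZ24], Theorem 1.3). *For every $\epsilon>0$ and every sufficiently large power of two $q$, it is NP-hard to distinguish games on $[q]$ of value at least $1/2$ from those of value at most $q^{-1+\epsilon}$.*

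**Fact 3** ([EJ26], Theorem 1.1). *Given rational symmetric matrices $H_i$ of rank at most one, a deterministic polynomial-time algorithm finds signs $\sigma_i$ with $\|\sum_i\sigma_iH_i\|\le13\|\sum_iH_i^2\|^{1/2}$.*

None of our lower bounds uses Fact 3.

**Fact 4** (Flat embeddings, cf. [AMS99]). *For $m\ge2$ one can construct, in time $\mathrm{poly}(m)$, a rational $m'\times m$ matrix $F$ with orthonormal columns, where $m'\le(2m)^4$ is a power of four, with the following property. Every symmetric $Y$ whose range lies in the column span of $F$ satisfies*

$$\sum_{\omega\in[m']}\Big|Y_{\omega\omega}-\frac{\mathrm{Tr}\,Y}{m'}\Big|\le\sqrt2\,\|Y\|_F.$$

## 3 Rounding inner scalings

In this section we prove the algorithmic halves of Theorems 1 and 2. We first show how to round weights to a coarse grid.

**Lemma 1.** *Let $\rho\ge1$, and let $v_1,\dots,v_n$ be rational vectors with $\|v_i\|^2\le\rho$. Let $w\in[0,1]^n$ have dyadic entries and satisfy $\sum_iw_iv_iv_i^\top\preceq I$. Let $J$ be the least integer with $2^J\ge2^{20}\rho$. In polynomial time one can find $u\in[0,1]^n\cap2^{-J}\mathbb Z^n$ with*

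$$\Big\|\sum_i(u_i-w_i)v_iv_i^\top\Big\|\le\frac1{16}.$$

*Proof.* Start from $u=w$. Suppose all entries of $u$ are multiples of $2^{-j}$ for some $j>J$, and the error so far is at most $1/16$. Let $O$ be the set of indices where $u_i$ is an odd multiple of $2^{-j}$. For $i\in O$ set $H_i:=2^{-j}v_iv_i^\top$. Since $u_i\ge2^{-j}$ on $O$,

$$\sum_{i\in O}H_i^2\preceq2^{-j}\rho\sum_iu_iv_iv_i^\top\preceq2^{1-j}\rho I.$$

Take signs from Fact 3 and add $\sigma_i2^{-j}$ to $u_i$ for each $i\in O$. The entries stay in $[0,1]$ and become multiples of $2^{1-j}$. The accumulated error never exceeds

$$\sum_{j>J}13\sqrt{2^{1-j}\rho}\le45\sqrt{2^{-J}\rho}<\frac1{16},$$

so the induction continues down to $j=J+1$. ∎

**Theorem 4.** *There is a deterministic polynomial-time algorithm which, given $A,\kappa,s$ such that $A$ has a $(\kappa,s)$-planted subset, returns $u$ with $\kappa(u)\le2\kappa$ and $\mathrm{nnz}(u)=O(\kappa s)$. Given also $B\in[1,\kappa]$, it returns $u'$ with $\mathrm{range}(u')\le B$ and $\kappa(u')=O(\kappa^2/B)$.*

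*Proof.* Let $G$ be planted. Guess $L:=\max_{i\in G}\|a_i\|^2$ by trying all $n$ possibilities. Discard rows with $\|a_i\|^2>L$ or $\mathrm{nnz}(a_i)>s$. The semidefinite constraints

$$w\in[0,1]^n,\qquad\lambda\ge L/\kappa,\qquad\lambda I\preceq M_w\preceq\kappa\lambda I,\qquad\sum_iw_i\,\mathrm{nnz}(a_i)\le s$$

are satisfied by $G$ with $\lambda=\lambda_{\min}(M_G)$, because $\lambda_{\max}(M_G)\ge L$. Hence for some guess we find a dyadic $w\in[0,1]^n$ with

$$\kappa(w)\le1.1\kappa,\qquad\lambda_{\min}(M_w)\ge\frac{L}{2\kappa},\qquad\sum_iw_i\,\mathrm{nnz}(a_i)\le2s.$$

Compute a rational square matrix $X$ and rational numbers $\gamma_i$ such that

$$\tfrac14I\preceq XM_wX^\top\preceq\tfrac12I,\qquad \frac{\mathrm{nnz}(a_i)}{8s}\le\gamma_i^2\le\frac{\mathrm{nnz}(a_i)}{4s}.$$

Set $v_i:=(Xa_i,\gamma_i)$. The positive semidefinite matrix $\sum_iw_iv_iv_i^\top$ has two diagonal blocks of norm at most $1/2$, so its norm is at most $1$. Also,

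$$\|v_i\|^2\le\tfrac12a_i^\top M_w^{-1}a_i+\tfrac14\le2\kappa.$$

Apply Lemma 1 with $\rho=2\kappa$, so that $\kappa\le 2^J=O(\kappa)$. The first block gives $\frac34M_w\preceq M_u\preceq\frac54M_w$, and hence $\kappa(u)\le2\kappa$. The last coordinate gives $\sum_iu_i\gamma_i^2\le1$, and hence $\sum_iu_i\,\mathrm{nnz}(a_i)\le8s$. Every nonzero $u_i$ is at least $2^{-J}$, so $\mathrm{nnz}(u)\le8\cdot2^Js$.

Finally, set $u_i':=\min(u_i,B2^{-J})$. Then $\mathrm{range}(u')\le B$ and $B2^{-J}u\le u'\le u$. Therefore $\kappa(u')\le2\kappa\cdot2^J/B$. ∎

## 4 Hardness of unweighted and sparse inner scalings

In this section we show that both bounds in Theorem 4 are tight. We develop a common gadget in Section 4.1, and apply it in Sections 4.2 and 4.3. Throughout, the game is as in Fact 1, $\kappa\ge40$, and

$$k:=\big\lfloor\sqrt{\kappa/40}\big\rfloor,\qquad\delta:=1/k,\qquad\text{so that}\quad\kappa/160\le k^2\le\kappa/40.$$

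### 4.1 Covering a direction with a game

A *gadget* is built on an orthonormal family consisting of a target $g$, a vector $p_x$ for each vertex $x$, and a vector $f_{e,\alpha}$ for each edge $e$ and label $\alpha$. For $x\in U$ put $\sigma_x:=1$ and $\pi_{e,x}:=\pi_e$. For $x\in V$ put $\sigma_x:=-1$ and let $\pi_{e,x}$ be the identity. The gadget has *vertex rows* $p_x$ and *label rows*

$$a_{x,\alpha}:=p_x+\frac{\delta}{\sqrt N}\,g+\frac{\sigma_x}{\sqrt D}\sum_{e\ni x}f_{e,\pi_{e,x}(\alpha)},\qquad \alpha\in[q].$$

Let $\Pi_p$ and $\Pi_f$ be the projections onto the spans of the $p_x$ and the $f_{e,\alpha}$, respectively. A satisfying labeling covers the target.

**Lemma 2.** *Suppose $\ell$ satisfies every edge, and let $H:=\sum_x\big(p_xp_x^\top+a_{x,\ell(x)}a_{x,\ell(x)}^\top\big)$. Then*

$$\frac{\delta^2}3\,(gg^\top+\Pi_p)\preceq H\preceq6\,(gg^\top+\Pi_p+\Pi_f).$$

*Proof.* The two contributions of each edge cancel, so $\sum_x(a_{x,\ell(x)}-p_x)=\delta\sqrt N\,g$. Cauchy–Schwarz over these $2N$ rows gives $\delta^2gg^\top\preceq2H$. Adding $\delta^2\Pi_p\preceq H$ proves the lower bound.

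For the upper bound, every $y$ satisfies

$$\langle a_{x,\ell(x)},y\rangle^2\le3\Big(\langle p_x,y\rangle^2+\frac{\delta^2}N\langle g,y\rangle^2+\sum_{e\ni x}\langle f_{e,\pi_{e,x}(\ell(x))},y\rangle^2\Big).$$

Each edge has two endpoints, so summing over $x$ gives $H\preceq4\Pi_p+3gg^\top+6\Pi_f$. ∎

When the game has small value, a short correction hides the target from any sparse choice of label rows.

**Lemma 3.** *Suppose the game has value at most $\eta$. Let $w$ weight the rows of any matrix containing the gadget, with $M_w\preceq\Lambda I$. Define*

$$S_x:=\{\alpha:w_{x,\alpha}>0\},\qquad t:=\frac1N\sum_x|S_x|.$$

*There is $z$ in the span of the $f_{e,\alpha}$ with $\|z\|^2\le\delta^2t$ such that, for all $T\ge1$,*

$$\sum_{\text{gadget rows }i}w_i\langle a_i,g+z\rangle^2\le\Lambda\delta^2\Big(\frac{2t}T+T^2\eta\Big).$$

*Proof.* Take

$$z:=\frac{\delta}{\sqrt{ND}}\sum_{e=(u,v)}\Big(\sum_{\alpha\in S_v}f_{e,\alpha}-\sum_{\alpha\in\pi_e(S_u)}f_{e,\alpha}\Big).$$

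By regularity, $\|z\|^2\le\frac{\delta^2}{ND}\sum_{(u,v)\in E}(|S_u|+|S_v|)=\delta^2t$.

Call $e=(u,v)$ *matched* if $\pi_e(S_u)\cap S_v\ne\emptyset$. Let $\mu$ be the fraction of matched edges, and let $\mu_x$ be this fraction among the edges at $x$. For $\alpha\in S_x$, substitution gives

$$\langle a_{x,\alpha},g+z\rangle=\frac{\delta}{D\sqrt N}\,\big|\{e=(u,v)\ni x:\ \pi_{e,x}(\alpha)\in\pi_e(S_u)\cap S_v\}\big|\ \in\ \Big[0,\frac{\delta\mu_x}{\sqrt N}\Big].$$

Vertex rows are orthogonal to $g+z$. Moreover,

$$\sum_\alpha w_{x,\alpha}\le p_x^\top M_wp_x\le\Lambda. \tag{2}$$

The sum in the statement is therefore at most $\frac{\Lambda\delta^2}N\sum_x\mu_x^2\le\Lambda\delta^2\mu$.

It remains to bound $\mu$. At most $tN/T$ vertices have $|S_x|>T$, and they touch at most a $2t/T$ fraction of the $ND/2$ edges. Label each vertex independently and uniformly from $S_x$, or arbitrarily if $S_x$ is empty. Every other matched edge is satisfied with probability at least $T^{-2}$. Hence $\mu\le2t/T+T^2\eta$. ∎

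### 4.2 Unweighted inner scalings

One gadget suffices to prove the lower bound in Theorem 2.

**Theorem 5.** *Fix a sufficiently large $\kappa$. Given $A$ with squared row norms in $[1,3]$, it is NP-hard to distinguish the following cases.*

- *Some subset $G$ has $\kappa(G)\le\kappa$.*
- *Every nonzero $w\ge0$ has $\kappa(w)\cdot\mathrm{range}(w)\ge\kappa^2/51200$.*

*Proof.* Set $T:=4k^4$ and apply Fact 1 with $\eta:=1/(2k^2T^2)$. Build one gadget on standard basis vectors, and add a spare basis vector $f_0$. For each $f\in\{f_{e,\alpha}\}\cup\{f_0\}$, add a new basis vector $f'$ and the two rows $f'$ and $f'+\delta f$. All entries are rational, and all squared row norms lie in $[1,3]$.

*Value one.* Let $G$ consist of the rows in Lemma 2 and all the added pairs. On the span of $f$ and $f'$, the Gram matrix of a pair lies between $\frac{\delta^2}3I$ and $3I$. Thus $\frac{\delta^2}3I\preceq M_G\preceq9I$, and $\kappa(G)\le27k^2\le\kappa$.

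*Value at most $\eta$.* Scale $w$ so that its nonzero entries lie in $[1,B]$, where $B=\mathrm{range}(w)$. Let $\Lambda:=\lambda_{\max}(M_w)$, and let $t,z$ be as in Lemma 3. By (2), $\Lambda\ge t$.

If $t\ge k^2$, then $f_0^\top M_wf_0\le B\delta^2$ gives $\kappa(w)\ge k^4/B$.

Otherwise $2t/T+T^2\eta\le\delta^2$. The vector $y:=g+z$ has norm at least one, and

$$y^\top M_wy\le\Lambda\delta^4+B\delta^2\|z\|^2\le\Lambda\delta^4+B\delta^4t\le2B\Lambda\delta^4.$$

In both cases $\kappa(w)B\ge k^4/2\ge\kappa^2/51200$. ∎

### 4.3 Sparse inner scalings

We now amplify the gap to an arbitrary constant $K$. Choose an integer $h$ with $2^h>3K$, and set

$$T:=6h4^h,\qquad\eta:=T^{-3}.$$

Let $q$ be given by Fact 1 for this $\eta$. Then choose a power of four $n_0$ so large that

$$\gamma:=\frac{\sqrt2\,q^h}{\sqrt{n_0}}\le\frac{1}{h4^h}. \tag{3}$$

All of these parameters are constants.

#### 4.3.1 Stacking gadgets

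We use disjoint coordinate sets $\Omega_0,\dots,\Omega_h$, with $n_j:=|\Omega_j|$. Given $n_j$, apply Fact 4 with $m=n_j|E|q$ to obtain $F_{j+1}$, and let $\Omega_{j+1}$ index its rows. After all levels are defined, set

$$P:=4n_h^2,\qquad L_j:=P/n_j.$$

Each $L_j$ is a power of four, and $L_j\ge n_{j+1}+1$ for $j<h$.

For every $j<h$ and $\omega\in\Omega_j$, we build a gadget as follows.

- Its target is $g=\mathbb 1_\omega$.
- Its vectors $f_{e,\alpha}$ are $|E|q$ columns of $F_{j+1}$, used by no other gadget.
- Each $p_x$ is the normalized indicator of its own block of $L_j$ new coordinates.

The matrix $A$ consists of all gadget rows, together with a *unit row* $\mathbb 1_i$ for every block coordinate $i$ and every $i\in\Omega_h$. Since $h$ is fixed, $A$ is rational and can be constructed in polynomial time.

A label row at level $j$ has between $L_j$ and $2L_j$ nonzero entries. The block sizes thus give all levels the same total cost, up to a factor of two. Put $s:=5hPN$.

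**Lemma 4.** *If the game has value one, then $A$ has a $(\kappa,s)$-planted subset.*

*Proof.* Let $G$ contain all unit rows and, from every gadget, the rows of Lemma 2. Each vertex of a level-$j$ gadget accounts for at most $4L_j$ nonzero entries, counting the unit rows of its block. Hence $\mathrm{nnz}(G)\le4hPN+n_h\le s$.

Every coordinate is either a target or has a unit row, so Lemma 2 gives $M_G\succeq\frac{\delta^2}3I$. Across all gadgets, the vectors $g$ and $p_x$ form one orthonormal family, and the vectors $f_{e,\alpha}$ form another. Thus $M_G\preceq(6+6+1)I$, and $\kappa(G)\le39k^2\le\kappa$. ∎

#### 4.3.2 Propagating a random test vector

**Lemma 5.** *If the game has value at most $\eta$, then every $w\ge0$ with $\mathrm{nnz}(w)\le k^2s/10$ has $\kappa(w)\ge2^h/3$.*

*Proof.* We may assume $M_w$ is nonsingular, and scale so that $\lambda_{\max}(M_w)=1$. Let $t_\omega$ and $z_\omega$ be given by Lemma 3 for the gadget with target $\mathbb 1_\omega$.

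*The budget.* For $j<h$, define

$$\beta_j:=\frac1{n_j}\sum_{\omega\in\Omega_j}\delta^2t_\omega.$$

The selected label rows at level $j$ have at least $L_jN\sum_\omega t_\omega=k^2PN\beta_j$ nonzero entries. Therefore $\sum_{j<h}\beta_j\le h/2$. The AM–GM inequality and the bound $\beta\le\exp(\beta)$ give

$$\prod_{j<h}\beta_j\le2^{-h},\qquad\prod_{j\in\mathcal J}\beta_j\le\exp(h/2)\le2^h\quad\text{for all }\mathcal J\subseteq\{0,\dots,h-1\}. \tag{4}$$

*The test vector.* Let $Z_j:\mathbb R^{\Omega_j}\to\mathbb R^{\Omega_{j+1}}$ have columns $z_\omega$. These columns are orthogonal, and $\|z_\omega\|^2\le\delta^2t_\omega\le q$. Hence $\|Z_j\|^2\le q$.

Draw $y_0$ uniformly from $\{\pm n_0^{-1/2}\}^{\Omega_0}$, and set

$$y_{j+1}:=Z_jy_j,\qquad y:=y_0+\dots+y_h.$$

The vector $y$ vanishes on the block coordinates, and always has $\|y\|\ge1$.

Write $Y_j:=\mathbb E[y_jy_j^\top]$ and $m_j:=\mathrm{Tr}\,Y_j$. Since $Y_0=I/n_0$ and $Y_{j+1}=Z_jY_jZ_j^\top$, we have

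$$m_0=1,\qquad\|Y_j\|_F\le q^j/\sqrt{n_0}.$$

*Decay.* For $j<h$, let $\tau_j:=\sum_{\omega\in\Omega_j}(Y_j)_{\omega\omega}\,\delta^2t_\omega$. Orthogonality of the columns of $Z_j$ gives $m_{j+1}\le\tau_j$.

For $j\ge1$, the range of $Y_j$ lies in the column span of $F_j$, so Fact 4 applies to it. For $j=0$, the diagonal of $Y_j$ is constant. Since $0\le\delta^2t_\omega\le q$, in both cases

$$m_{j+1}\le\tau_j\le\beta_jm_j+q\sqrt2\,\|Y_j\|_F\le\beta_jm_j+\gamma.$$

Unrolling this recurrence with (3) and (4) gives

$$\tau_j\le\beta_0\cdots\beta_j+h2^h\gamma\le\beta_0\cdots\beta_j+2^{-h}.$$

Consequently,

$$m_j,\tau_j\le2^{h+1}\quad\text{for all }j<h,\qquad m_h\le2\cdot2^{-h}. \tag{5}$$

*The quadratic form.* Every row of the gadget with target $\mathbb 1_\omega$ has the same inner product with $y$ as with $y(\omega)(\mathbb 1_\omega+z_\omega)$. This is because the corrections of all other gadgets at that level are orthogonal to its vectors $f_{e,\alpha}$.

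The unit rows on block coordinates contribute nothing to $y^\top M_wy$. Those on $\Omega_h$ have weight at most one, and so contribute at most $\|y_h\|^2$. By Lemma 3, (5), and $T^2\eta=1/T$,

$$\mathbb E[y^\top M_wy]\le\sum_{j<h}\Big(\frac{2\tau_j}T+\frac{m_j}T\Big)+m_h\le\frac{3h2^{h+1}}T+2\cdot2^{-h}=3\cdot2^{-h}.$$

Since $\|y\|\ge1$, we conclude that $\lambda_{\min}(M_w)\le3\cdot2^{-h}$. ∎

#### 4.3.3 Putting it all together

**Theorem 6.** *Fix $K\ge\kappa\ge1600$. Given $A$ and $s$, it is NP-hard to distinguish the following cases.*

- *$A$ has a $(\kappa,s)$-planted subset.*
- *Every $w\ge0$ with $\mathrm{nnz}(w)\le\kappa s/1600$ has $\kappa(w)>K$.*

*Proof.* Combine Fact 1 with Lemmas 4 and 5, using $k^2/10\ge\kappa/1600$ and $2^h/3>K$. ∎

**Corollary 1.** *If $A$ has a $(\kappa,s)$-planted subset, one can find $w$ with $\mathrm{nnz}(w)\sqrt{\kappa(w)}=O(s\kappa^{1.5})$ in polynomial time. There is a universal $c>0$ such that attaining $cs\kappa^{1.5}$ is NP-hard for every sufficiently large constant $\kappa$.*

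*Proof.* The upper bound is Theorem 4. For the lower bound, use the construction with $K=\kappa^3$. Suppose the game has value at most $\eta$ and $M_w$ is nonsingular.

There are $hPN$ block coordinates, so $\mathrm{nnz}(w)\ge d\ge s/5$. A coordinate $\omega\in\Omega_0$ occurs only in its own gadget, so (2) gives $(M_w)_{\omega\omega}\le\delta^2\lambda_{\max}(M_w)$. Hence $\kappa(w)\ge k^2$.

If $\mathrm{nnz}(w)\le k^2s/10$, Lemma 5 shows that $\mathrm{nnz}(w)\sqrt{\kappa(w)}\ge s\kappa^{1.5}/5$. Otherwise this product is at least $k^3s/10=\Omega(s\kappa^{1.5})$. ∎

## 5 Minimizing risk under a conditioning constraint

In this section we prove Theorem 3. We give the algorithm in Section 5.1 and the reduction in Section 5.2.

### 5.1 A convex relaxation

The idea is to measure the estimation error in the $M_w$ norm, where its expectation is convex in $w$.

**Proposition 1.** *Given $A,\kappa,r$ such that some $w^\star\ge0$ has $\kappa(w^\star)\le\kappa$ and $R(w^\star)\le r$, one can find $w$ with $\kappa(w)\le2\kappa$ and $R(w)\le2\kappa r$ in polynomial time.*

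*Proof.* Discard any zero rows. Both $\kappa(\cdot)$ and $R(\cdot)$ are invariant under scaling, so we may assume $w^\star$ lies in

$$\mathcal W:=\{w\ge0:\ I\preceq M_w\preceq\kappa I\}.$$

Let $Q(w):=\sum_iw_i^2\,a_i^\top M_w^{-1}a_i$. On $\mathcal W$ we have $M_w^{-2}\preceq M_w^{-1}\preceq\kappa M_w^{-2}$, and so $R(w)\le Q(w)\le\kappa R(w)$.

Minimizing $Q$ over $\mathcal W$ is a semidefinite program, because

$$w_i^2\,a_i^\top M_w^{-1}a_i\le t_i\iff\begin{pmatrix}M_w&w_ia_i\\w_ia_i^\top&t_i\end{pmatrix}\succeq0.$$

A minimizer satisfies $R(w)\le Q(w)\le Q(w^\star)\le\kappa r$. The factors of two absorb the error from solving the program approximately. ∎

No factor of $\kappa$ is lost if the benchmark is restricted to subsets. For $w\in[0,1]^n$ we have $R(w)\le\mathrm{Tr}\,M_w^{-1}$, with equality for subsets. One can minimize this convex function subject to $\lambda_{\max}(M_w)\le\kappa\lambda_{\min}(M_w)$.

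### 5.2 A nearly matching lower bound

Take a game on an alphabet of size $q\ge4$, with maximum degree $\Delta$. It need not be regular. By taking disjoint copies, assume $|E|\ge4q^2\Delta$.

We use standard basis vectors $g$, $p_x$, and $f_{x,\alpha}$, for vertices $x$ and labels $\alpha$. Let $d$ be their total number, and set

$$b_{x,\alpha}:=p_x+f_{x,\alpha},\qquad L:=6d|E|.$$

The matrix has *long rows* $Lp_x$ and $Lb_{x,\alpha}$, which act as nearly noiseless measurements. It also has *edge rows*

$$a_{e,\alpha}:=\frac gq+b_{u,\alpha}+b_{v,\pi_e(\alpha)},\qquad e=(u,v)\in E,\ \alpha\in[q].$$

**Lemma 6.** *If the game has value at most $\eta$, then every $w\ge0$ with $M_w\succ0$ satisfies*

$$R(w)\ge\frac{q^4}{5\eta|E|\,\kappa(w)^2}.$$

*Proof.* Write $M:=M_w$, scale so that $\lambda_{\max}(M)=1$, and let $\phi_{x,\alpha}:=f_{x,\alpha}^\top Mf_{x,\alpha}>0$. For each $x$, a row has at most one nonzero entry among the coordinates $f_{x,\alpha}$, and any such entry equals its $p_x$ entry. Hence

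$$\sum_\alpha\phi_{x,\alpha}\le p_x^\top Mp_x\le1.$$

Label the vertices independently, giving $x$ the label $\alpha$ with probability at least $\phi_{x,\alpha}$. The bound on the value implies

$$\sum_{e=(u,v)}\sum_\alpha\phi_{u,\alpha}\,\phi_{v,\pi_e(\alpha)}\le\eta|E|. \tag{6}$$

For any vectors $a$ and $f\ne0$, Cauchy–Schwarz gives

$$\|a\|\,\|M^{-1}a\|\ge a^\top M^{-1}a\ge\frac{\langle a,f\rangle^2}{f^\top Mf}.$$

Apply this to $a=a_{e,\alpha}$, once with $f=f_{u,\alpha}$ and once with $f=f_{v,\pi_e(\alpha)}$. Since $\|a_{e,\alpha}\|^2\le5$,

$$\|M^{-1}a_{e,\alpha}\|^2\ge\frac1{5\,\phi_{u,\alpha}\,\phi_{v,\pi_e(\alpha)}}.$$

By (1), (6), and Cauchy–Schwarz again,

$$R(w)\ge\frac{\big(\sum_{e,\alpha}w_{e,\alpha}\big)^2}{5\eta|E|}.$$

Finally, $\sum_{e,\alpha}w_{e,\alpha}=q^2\,g^\top Mg\ge q^2/\kappa(w)$. ∎

**Lemma 7.** *If the game has value at least $1/2$, then some $w\ge0$ has $\kappa(w)\le42q$ and $R(w)\le27q^2/|E|$.*

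*Proof.* Let $\ell$ satisfy an edge set $E'$ of size $m\ge|E|/2\ge2q^2\Delta$. Put $\zeta:=q/m$, so that $\zeta\Delta\le1/(2q)$. Assign weights as follows.

- The rows $Lp_x$ and $Lb_{x,\ell(x)}$ get weight $L^{-2}$. The other long rows get weight $L^{-2}/q$.
- For $e=(u,v)\in E'$, the row $a_{e,\ell(u)}$ gets weight $\zeta$. The other edge rows get weight zero.

Write $M:=M_w$. Describe a vector $y$ by the independent linear coordinates

$$\nu:=\langle g,y\rangle,\qquad\psi_x:=\langle p_x,y\rangle,\qquad\theta_{x,\alpha}:=\langle b_{x,\alpha},y\rangle,$$

and abbreviate $\theta_x:=\theta_{x,\ell(x)}$. Then

$$y^\top My=\sum_x\Big(\psi_x^2+\theta_x^2+\frac1q\sum_{\alpha\ne\ell(x)}\theta_{x,\alpha}^2\Big)+\zeta\sum_{(u,v)\in E'}\Big(\frac\nu q+\theta_u+\theta_v\Big)^2. \tag{7}$$

*Conditioning.* The last term of (7) is at most

$$\frac{3\nu^2}q+3\zeta\Delta\sum_x\theta_x^2\le\nu^2+\sum_x\theta_x^2.$$

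Using $\theta_{x,\alpha}^2\le2\psi_x^2+2\langle f_{x,\alpha},y\rangle^2$, we obtain $M\preceq7I$.

In the other direction, (7) gives

$$\|y\|^2-\nu^2=\sum_x\Big(\psi_x^2+\sum_\alpha(\theta_{x,\alpha}-\psi_x)^2\Big)\le(2q+1)\,y^\top My$$

and

$$\frac{\nu^2}q=\zeta m\frac{\nu^2}{q^2}\le3\zeta\sum_{(u,v)\in E'}\Big[\Big(\frac\nu q+\theta_u+\theta_v\Big)^2+\theta_u^2+\theta_v^2\Big]\le3\,y^\top My.$$

Thus $M\succeq I/(6q)$, and $\kappa(w)\le42q$.

*Risk of the edge rows.* Fix $e=(u,v)\in E'$ and let $y:=M^{-1}a_{e,\ell(u)}$. This vector minimizes

$$y^\top My-2\Big(\frac\nu q+\theta_u+\theta_v\Big).$$

By (7), it has $\psi_x=0$ for all $x$, and $\theta_{x,\alpha}=0$ whenever $\alpha\ne\ell(x)$. Hence $\|y\|^2=\nu^2+\Theta^2$, where $\Theta:=(\sum_x\theta_x^2)^{1/2}$.

Let $\deg'(x)$ be the degree of $x$ in $E'$. Stationarity in $\nu$ gives

$$\nu=1-\zeta\sum_x\deg'(x)\,\theta_x,\qquad\text{so}\qquad|\nu|\le1+\zeta\sqrt{2m\Delta}\,\Theta\le1+\Theta.$$

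Moreover,

$$\Theta^2\le y^\top My=\frac\nu q+\theta_u+\theta_v\le\frac{1+\Theta}4+\sqrt2\,\Theta.$$

This forces $\Theta\le2$, and therefore $\|y\|^2\le13$. The edge rows contribute at most $13\zeta^2m\le26q^2/|E|$ to (1).

*Risk of the long rows.* Their weights are at most $L^{-2}$, so they contribute at most

$$L^{-2}\sum_iw_i\|M^{-1}a_i\|^2=L^{-2}\,\mathrm{Tr}\,M^{-1}\le\frac{6qd}{L^2}\le\frac{q^2}{|E|}.$$

Adding the two contributions proves the claim. ∎

**Theorem 7.** *Fix $\epsilon\in(0,1)$ and a constant $\kappa$ sufficiently large in terms of $\epsilon$. Given $A$ and $r$, it is NP-hard to distinguish the following cases.*

- *Some $w\ge0$ has $\kappa(w)\le\kappa$ and $R(w)\le r$.*
- *Every $w\ge0$ with $M_w\succ0$ has $R(w)\ge\kappa^{1-\epsilon}\big(\kappa/\kappa(w)\big)^2\,r$.*

*Proof.* Let $q$ be the largest power of two with $42q\le\kappa$, so that $q>\kappa/84$. Apply Fact 2 with soundness $\eta=q^{-1+\epsilon/2}$, build the matrix above, and set $r:=27q^2/|E|$.

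If the value is at least $1/2$, Lemma 7 gives the first case. If the value is at most $\eta$, Lemma 6 gives

$$R(w)\ge\frac{q^{3-\epsilon/2}}{135\,\kappa(w)^2}\,r\ge\frac{\kappa^{3-\epsilon}}{\kappa(w)^2}\,r$$

once $\kappa$ is large enough. ∎

Applying Theorem 7 with $\epsilon/2$ in place of $\epsilon$ gives the lower bound in Theorem 3. The same argument allows any constant slack in the condition number.

## References

- [ABSS97] S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. Syst. Sci.*, 1997.
- [ALM+98] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
- [AMS99] N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 1999.
- [AS98] S. Arora, S. Safra. Probabilistic checking of proofs: a new characterization of NP. *J. ACM*, 1998.
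- [BSS12] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- [CC15] P. Casazza, X. Chen. Frame scalings: a condition number approach. arXiv:1510.01653.
- [CM09] A. Çivril, M. Magdon-Ismail. On selecting a maximum volume sub-matrix of a matrix and related problems. *Theoret. Comput. Sci.*, 2009.
- [EJ26] E. Ezeunala, H. Jiang. Kadison–Singer in deterministic polynomial time. arXiv:2609.17266.
- [Fei98] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.
- [IS25] I. Ipsen, A. Saibaba. Many (most?) column subset selection criteria are NP hard for a few columns. arXiv:2511.02740.
- [JLM+21] A. Jambulapati, J. Li, C. Musco, A. Sidford, K. Tian. Fast and near-optimal diagonal preconditioning. arXiv:2008.01722.
- [JLM+23] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, K. Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265.
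- [KLS20] R. Kyng, K. Luh, Z. Song. Four deviations suffice for rank 1 matrices. *Adv. Math.*, 2020.
- [LMW26] H. Lin, V. Mirrokni, D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588.
- [LSV86] L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 1986.
- [LZ20] L. C. Lau, H. Zhou. A spectral approach to network design. *STOC*, 2020.
- [MSS15] A. Marcus, D. Spielman, N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 2015.
- [MZ24] D. Minzer, K. Z. Zheng. Near optimal alphabet-soundness tradeoff PCPs. *STOC*, 2024. arXiv:2404.07441.
- [Raz98] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
- [SZ22] D. Spielman, P. Zhang. Hardness results for Weaver's discrepancy problem. arXiv:2205.01482.

## A Deferred proofs from Section 2

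**Normalization in Fact 1.** The standard hard games are biregular, say with left degree $D_U$ and right degree $D_V$. Replace each left vertex by $D_U^2D_V$ clones and each right vertex by $D_UD_V^2$ clones. Replace each edge by all edges between the corresponding clones.

This preserves the value. A labeling of the original game lifts to the clones, and choosing a random clone of each vertex converts a labeling back with the same expected value. The new graph is regular of degree $(D_UD_V)^2$. If it has $N'$ vertices, taking $N'$ disjoint copies makes the number of vertices a square.

In both Facts 1 and 2, the two alphabets can be padded to $[q]$ without changing the value, by adding unused right labels and duplicating left labels.

**Proof of Fact 4.** Let $j:=\lceil\log_2m\rceil$, and choose distinct points $x_1,\dots,x_m\in\mathbb F_{2^j}$. Fix a nonzero $\mathbb F_2$-linear map $\chi:\mathbb F_{2^j}\to\mathbb F_2$. Index the rows of $F$ by the $m'=2^{4j}\le(2m)^4$ polynomials $\omega$ of degree at most three, and set

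$$F_{\omega i}:=\frac{(-1)^{\chi(\omega(x_i))}}{\sqrt{m'}}.$$

Let $\xi$ be $\sqrt{m'}$ times a uniformly random row of $F$. By polynomial interpolation, its entries are four-wise independent uniform signs. In particular, $F^\top F=I$.

Write $Y=FXF^\top$ with $X$ symmetric, so that $\mathrm{Tr}\,X=\mathrm{Tr}\,Y$ and $\|X\|_F=\|Y\|_F$. Then

$$\sum_\omega\Big|Y_{\omega\omega}-\frac{\mathrm{Tr}\,Y}{m'}\Big|=\mathbb E\,\big|\xi^\top X\xi-\mathrm{Tr}\,X\big|\le\Big(2\sum_{i\ne i'}X_{ii'}^2\Big)^{1/2}\le\sqrt2\,\|Y\|_F,$$

where the first inequality uses Cauchy–Schwarz and four-wise independence. ∎
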